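# Testing independence with planned missing data: optimal designs in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that only $m$ of $d$ variables can be recorded on each unit. We ask which missingness mechanism detects dependence with the fewest units, when dependence is measured by the mean squared Kendall coefficient $\theta$ and the distribution is otherwise arbitrary. We determine the optimal sample size over all MCAR mechanisms, up to absolute constants, for every $d$, $m$ and $\theta\le 1/4$. Independent response indicators require at least order $d/(m^2\theta)$ units. A multiscale design needs only order $1/(m\theta)+1/\sqrt\theta$, in any dimension, once $m\ge\log^3(1/\theta)$. For smaller $m$ we find the exact logarithmic penalty, which is not monotone in $d$. We also show that MAR mechanisms improve on the best MCAR mechanism by an unbounded factor if and only if this penalty is unbounded.

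**Keywords:** high-dimensional data, planned missingness, independence testing, Kendall coefficient, minimax design, M(C)AR

## 1 Introduction

Surveys, assay panels and sensor networks often involve more variables than can be recorded on one unit. Values are then missing by design, as in split questionnaires [8, 15], and the analyst chooses the missingness mechanism as well as the test.

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. $d$-dimensional vectors with a density, and let $R_{ik}=1$ if $X_{ik}$ is observed. We call $S_i=\{k:R_{ik}=1\}$ the *form* of row $i$. A *design* is a mechanism with $|S_i|\le m$ for every $i$. It may use a random seed, independent of the data and known to the test. In line with [14], a design is:

- **MCAR** if the seed determines all forms. Forms of different rows may be dependent.
- **MAR** if, given the seed, the complete data and the earlier forms, $S_i=s$ has probability $g_{i,s}(\mathbf X_{i,s})$. Here $\mathbf X_{i,s}=(X_{ik})_{k\in s}$. The functions $g_{i,s}\ge0$ may depend on the seed and on everything observed in earlier rows, and $\sum_s g_{i,s}(x_s)=1$ for every $x\in\mathbb R^d$.

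The second class contains the first. It also contains all designs that react to earlier respondents or to earlier answers of the same respondent.

Let $\tau_{kl}=E[\operatorname{sgn}(X_{1k}-X_{2k})\operatorname{sgn}(X_{1l}-X_{2l})]$. We test
$$H_0:\ \text{the components are independent}\qquad\text{against}\qquad H_1(\theta):\ \binom d2^{-1}\sum_{k<l}\tau_{kl}^2\ge\theta .$$
Write $n_{\rm MCAR}$ and $n_{\rm MAR}$ for the smallest $n$ at which some design of the given class admits a test with level $0.05$ on $H_0$ and power $0.95$ throughout $H_1(\theta)$.

Leung and Drton [13] studied an unbiased estimator of $\sum\tau_{kl}^2$ for complete data. Cuparić, Milošević and Radojević [7] adapted it to missing data through
$$f_k(i,j)=\operatorname{sgn}(X_{ik}-X_{jk})R_{ik}R_{jk},$$
and proved asymptotic normality under $H_0$ when the response indicators are independent. In their simulations, a MAR mechanism sometimes gave higher power than an MCAR mechanism with the same missingness rates. This suggests the question studied here: *where should the observed entries be placed, and does it help to let their positions depend on the data?*

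The closest power results concern a prescribed mechanism or a specific model. For complete Gaussian data, the rate of Cai and Ma [4] corresponds to $n\asymp1/(d\theta)$. For Gaussian covariances in Sobolev-type ellipsoids, Butucea and Zgheib [3] showed that independent indicators with mean $q$ replace $n$ by $nq^2$. Detection thresholds for latent-vector models under a given mask appear in [2, 9]. Castro, Lugosi and Savalle [6] studied adaptive sampling for detecting a small, positively correlated Gaussian block. To our knowledge, the optimal order over all designs has not been determined for $H_1(\theta)$.

Several ideas are borrowed. Spending equal effort on dyadic scales is Levin's work investment strategy (see [10]). Lemma A.1 is close to the mean tester of Canonne et al. [5]. The value of shared randomness in constrained testing is known from [1], and the value of sequential retesting from biased-coin problems [11]. Our main new steps are a decomposition of an arbitrary Kendall matrix under subsampling (Lemma A.2) and lower bounds that match it over all designs.

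Section 2 constructs the test and states the main theorem. Section 3 compares designs, including MAR designs, and Section 4 concludes. The main proofs are in the Appendix. Throughout, $c$ and $C$ are positive absolute constants, $\asymp$ means equality up to such constants, and $a\wedge b=\min(a,b)$. We assume $2\le m\le d$ and $0<\theta\le1/4$.

## 2 Test statistics

### 2.1 Independent-indicator approach

The mechanism of [7] with completeness probability $q=m/d$ records $m$ entries per row on average. Under this mechanism, no test avoids a sample size proportional to $d$.

**Proposition 2.1.** *Let the $R_{ik}$ be i.i.d. Bernoulli$(m/d)$ and independent of the data. Every test with level $0.05$ and power $0.95$ on $H_1(\theta)$ requires $n\ge d/(8m^2\theta)$.*

Giving every row the same random form concentrates the information on a few pairs. This works when dependence is spread evenly, but it can miss dependence carried by a few variables. We therefore use some forms many times and many forms a few times.

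### 2.2 Multiscale approach

Put $\kappa=\binom m2\theta$. If $\kappa>1$, we first shorten the forms to $m=\lfloor\theta^{-1/2}\rfloor$, so assume $\kappa\le1$.

Suppose that $4r$ rows receive the same form $S$, with $|S|=m$. For $k,l\in S$ let
$$\hat\tau'_{kl}=\frac1r\sum_{i=1}^{r}f_k(2i-1,2i)f_l(2i-1,2i),$$
and define $\hat\tau''_{kl}$ in the same way from the other $2r$ rows. For a set $\Gamma$ of unordered pairs in $S$, put
$$T_\Gamma=\sum_{\{k,l\}\in\Gamma}\hat\tau'_{kl}\hat\tau''_{kl},\qquad a(\Gamma)=ET_\Gamma=\sum_{\{k,l\}\in\Gamma}\tau_{kl}^2 .$$
This is an incomplete version of the $U$-statistic in [7]. We use three families of sets $\Gamma$:

- $\mathcal C_0$ has one member, the set of all pairs in $S$.
- $\mathcal C_1$ consists of the $m$ stars, each formed by all pairs that contain one given $k\in S$.
- $\mathcal C_2$ consists of the single pairs.

Let $V_j(S)=\max_{\Gamma\in\mathcal C_j}a(\Gamma)$. For $0<\delta\le1/2$ and $\ell=\log(m^2/\delta)$, set
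$$t_0(\delta)=m/\sqrt\delta,\qquad t_1(\delta)=2\sqrt{m\ell}+4\ell,\qquad t_2(\delta)=6\ell .$$
A *$(j,x,\delta)$-trial* on $S$ uses $4r$ new rows, where $r=\lceil2t_j(\delta)/x\rceil$. It is *positive* if $\max_{\Gamma\in\mathcal C_j}|T_\Gamma|\ge x/2$.

Define
$$\gamma^2=\binom m2\Big/\binom d2,\qquad u_0=\kappa,\qquad u_2=1\wedge\binom d2\theta,\qquad u_1=\gamma u_2 .$$
Let $c_0$ be the constant of Lemma A.1 and let $c_1=1/5000$. The *scales* of family $j$ are the numbers $x=2^{-i}u_j$, $i\ge0$, that satisfy $x\ge c_1\kappa$. The procedure has three steps.

1. For each family $j$ and each of its scales $x$, draw $\lceil3x/(c_0c_1\kappa)\rceil$ independent uniform $m$-subsets as forms. Let $M_j$ be the total number drawn for family $j$.
2. Run one $(j,x,0.01/M_j)$-trial on each form.
3. Reject $H_0$ if any trial is positive.

This design is MCAR, and every entry is observed with probability $m/d$.

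### 2.3 Minimax properties

With $\log_+=\max(\log,0)$, let
$$L_1=\log_+\Big(d\wedge\frac1{d\theta}\Big),\qquad L_2=\log\Big(d\wedge\frac1\theta\Big),\qquad G=1+\sqrt{\frac{L_1^3}{m}}+\frac{L_2^2}{m}.$$

**Theorem 2.2.** *For all $2\le m\le d$ and $0<\theta\le1/4$,*
$$n_{\rm MCAR}\asymp\frac1{\sqrt\theta}+\frac{G}{m\theta}.$$
*The procedure of Section 2.2 attains this order.*

Each term comes from a different kind of alternative:

- $1/\sqrt\theta$ comes from dependence confined to rare rows.
- $1/(m\theta)$ comes from weak dependence among all pairs.
- The term with $L_1$ comes from a few variables that are weakly related to many others.
- The term with $L_2$ comes from a small fraction of dependent pairs.

## 3 Comparison of designs

Let $L=\log(1/\theta)$. Table 1 lists two special cases of Theorem 2.2.

**Table 1.** Order of $\theta\,n_{\rm MCAR}$ for $m\le d\wedge\theta^{-1/2}$. Constants in the middle column depend on $b$.

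| Form length | $d\asymp\theta^{-b}$, $0<b<1$ | $d\ge1/\theta$ |
|---|---|---|
| $m\le L$ | $(L/m)^2$ | $(L/m)^2$ |
| $L\le m\le L^2$ | $(L/m)^{3/2}$ | $(L/m)^2$ |
| $L^2\le m\le L^3$ | $(L/m)^{3/2}$ | $1/m$ |
| $m\ge L^3$ | $1/m$ | $1/m$ |

In the last row, order $1/\theta$ observed entries suffice, whatever the dimension. With $q=m/d$, the sample size there is of order $1/(dq\theta)$, against at least $1/(8dq^2\theta)$ for independent indicators. The familiar loss of a factor $q^2$ is thus reduced to $q$.

The problem is hardest at intermediate dimensions. For $m\asymp L^2$ we have $G\asymp1$ when $d=m$ or $d\ge1/\theta$, but $G\asymp\sqrt L$ when $d\asymp\theta^{-1/2}$. In very high dimensions, positive semidefiniteness limits how much dependence can be concentrated between a few variables and the rest.

### 3.1 Missing at random (MAR)

**Theorem 3.1.** *For all $2\le m\le d$ and $0<\theta\le1/4$,*
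$$c\Big(\frac1{\sqrt\theta}+\frac1{m\theta}\Big)\le n_{\rm MAR}\le C\Big(\frac1{\sqrt\theta}+\frac{G'}{m\theta}\Big),\qquad G'=1+L_1\sqrt{\frac{\log m}{m}}+\frac{L_2\log m}{m}.$$

**Corollary 3.2.** *We have $cG^{1/3}\le n_{\rm MCAR}/n_{\rm MAR}\le CG$. Hence, along any sequence of parameters, this ratio tends to infinity if and only if $m=o(L_1^3+L_2^2)$.*

*Proof.* The upper bound follows directly from the two theorems. If $m\ge\theta^{-1/2}$, then $G\le C$, and the lower bound holds because the ratio is at least one. Otherwise $\theta^{-1/2}\le1/(m\theta)$, so the ratio is at least $cG/G'$. Since $L_1\le(G^2m)^{1/3}$ and $L_2\le(Gm)^{1/2}$, we have $G'\le CG^{2/3}$. ∎

## 4 Conclusion

We have found the order of the optimal MCAR sample size for detecting a given mean squared Kendall coefficient, with no model for the joint distribution. It is bounded uniformly in the dimension. Once $m\ge L_1^3+L_2^2$, the multiscale design is also optimal in order among all MAR designs.

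For shorter forms, MAR designs do better, but our bounds do not determine their exact order. We have not optimized the constants or run simulations, and a practical version of the test would need both.

## Appendix: Proofs

### A.1 Upper bounds

**Lemma A.1.** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. For $0<x\le1$, a $(j,x,\delta)$-trial on $S$ is positive with probability at most $\delta$ under $H_0$, and with probability at least $c_0$ under any law with $V_j(S)\ge x$.*

*Proof.* Under $H_0$ the variables $f_k(2i-1,2i)$ are independent fair signs. Their pairwise products are uncorrelated, so $E(rT_\Gamma)^2=|\Gamma|$. Chebyshev's inequality settles $j=0$.

If $\xi$ and $\xi'$ are independent standardized sums of independent fair signs, then
$$Ee^{\lambda\xi\xi'}\le Ee^{\lambda^2\xi^2/2}\le(1-\lambda^2)^{-1/2},\qquad|\lambda|<1.\tag{1}$$
For a star or a single pair, $rT_\Gamma$ is a sum of $b=|\Gamma|$ independent products of this form. Hence $Ee^{\lambda rT_\Gamma}\le e^{b\lambda^2}$ for $|\lambda|\le1/2$. Taking $|\lambda|=\sqrt{\ell/b}\wedge\frac12$ gives
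$$P\big(r|T_\Gamma|\ge2\sqrt{b\ell}+4\ell\big)\le2e^{-\ell}.$$
A union bound settles $j=1,2$.

Now suppose $a(\Gamma)\ge x$ for some $\Gamma\in\mathcal C_j$, and let $b=|\Gamma|$. Write $T_\Gamma=\langle\bar y',\bar y''\rangle$, where $\bar y'$ and $\bar y''$ are independent means of $r$ copies of a vector $y\in\{\pm1\}^b$. Put $Q=E\bar y'\bar y'^\top$ and $\sigma^2=ET_\Gamma^2=\operatorname{tr}Q^2$. Since $r^2x\ge t_j(\delta)^2\ge b$,
$$b/r^2\le a(\Gamma)\le\sigma,\qquad y^\top Qy\le b\sigma,\qquad Ey^\top Qy\le r\sigma^2 .$$
The last bound uses $Eyy^\top\preceq rQ$.

For the mean $\bar w$ of $r$ i.i.d. Euclidean vectors, centering and expanding the fourth power gives
$$E\|\bar w\|^4\le C\big[(E\|\bar w\|^2)^2+r^{-3}E\|w\|^4\big].\tag{2}$$
If $\|w\|^2\le h$, the last term in brackets is at most $hr^{-2}E\|\bar w\|^2$. Applying (2) conditionally on $\bar y''$, with $y$ independent of $\bar y''$, yields
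$$ET_\Gamma^4\le C\big[E\|Q^{1/2}\bar y''\|^4+r^{-3}E\langle y,\bar y''\rangle^4\big].$$
Apply (2) to each of these terms, conditionally on $y$ in the second:
$$E\|Q^{1/2}\bar y''\|^4\le C(\sigma^4+b\sigma^3/r^2)\le C\sigma^4,$$
$$r^{-3}E\langle y,\bar y''\rangle^4\le Cr^{-3}(b\sigma+b^2/r^2)\,Ey^\top Qy\le C\sigma^4 .$$
The Paley–Zygmund inequality now gives $P(|T_\Gamma|\ge\sigma/2)\ge c_0$, and $\sigma\ge x$. ∎

The next lemma shows that one of the three families always retains a constant share of the signal, within a limited range of scales.

**Lemma A.2.** *Let $S$ be a uniform $m$-subset. Under $H_1(\theta)$, there is $j\in\{0,1,2\}$ with $E[V_j(S)\wedge u_j]\ge4c_1\kappa$.*

*Proof.* For a set $I$ of variables, let $F_I$ be the sum of $\tau_{kl}^2$ over the unordered pairs in $I$. Let $F$ be the sum over all pairs, and put $\bar F=1\wedge F$ and $D_k=\sum_{l\ne k}\tau_{kl}^2$. Define
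$$H=\{k:D_k>\max(16,2\gamma F)\},\qquad O=H^c .$$
Since $\sum_kD_k=2F$, we have $|H|\le(F/8)\wedge(1/\gamma)$. For $k\in O$, the bound $D_k\le F$ gives
$$\gamma D_k\le\beta:=\max(16\gamma\bar F,\,2\gamma^2F).$$

*Step 1: pairs between $H$ and $O$.* The Kendall matrix $K$ is the second-moment matrix of a sign vector, so it is positive semidefinite with unit diagonal. Let $B=K_{HO}$, and let $\Pi$ be the projection onto the row space of $B$, which has rank at most $|H|$. Both matrices
$$\begin{pmatrix}K_{HH}&\pm B\\ \pm B^\top&\Pi K_{OO}\Pi\end{pmatrix}$$
are positive semidefinite, so their product has nonnegative trace. In Frobenius norms,
$$2\|B\|_F^2\le\|K_{HH}\|_F^2+\|\Pi K_{OO}\Pi\|_F^2\le(|H|+2F_H)+(2|H|+4F_O).$$
Thus $F=F_H+F_O+\|B\|_F^2\le\frac32|H|+3(F_H+F_O)$, which implies
$$F_H+F_O\ge F/4.\tag{3}$$

In the next two steps we condition on $k,l\in S$, an event of probability $\gamma^2$. Given this event, any other variable lies in $S$ with probability at most $\gamma$, and any two others with probability at most $\gamma^2$.

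*Step 2: pairs within $H$.* For $k,l\in H$, the conditional expected number of further elements of $S\cap H$ is at most $\gamma|H|\le1$. So $|S\cap H|\le3$ with conditional probability at least $1/2$. Therefore
$$\gamma^2F_H/2\le E\big[F_{S\cap H};\,|S\cap H|\le3\big]\le3EV_2.\tag{4}$$

*Step 3: pairs within $O$.* For $k,l\in O\cap S$, write $V_0=F_{S\setminus\{k,l\}}+W+\tau_{kl}^2$. Here $W\le2V_1$ collects the pairs joining $k$ or $l$ to the rest of $S$. The first two terms have conditional means at most $\gamma^2F$ and $2\beta$. By Markov's inequality, the event
$$\mathcal B=\big\{V_0\le(V_0\wedge4\gamma^2F)+2(V_1\wedge4\beta)+V_2\big\}$$
has conditional probability at least $1/2$. This event does not depend on $k,l$, so
$$\gamma^2F_O/2\le E[V_0;\mathcal B]\le E[V_0\wedge4\gamma^2F]+2E[V_1\wedge4\beta]+EV_2.\tag{5}$$

Combining (3)–(5), and using $V_1\le V_0$ and $V_2\le\bar F$, we obtain
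$$\gamma^2F/8\le20E[V_0\wedge\gamma^2F]+128E[V_1\wedge\gamma\bar F]+4E[V_2\wedge\bar F].$$
Multiply by $\lambda=\binom d2\theta/F\le1$. Since $\lambda(V\wedge y)\le V\wedge\lambda y$ and $\lambda\bar F\le u_2$, this gives $\kappa/8\le152\max_jE[V_j\wedge u_j]$, which proves the lemma. ∎

**Proof of the upper bound in Theorem 2.2.** At $m=\lfloor\theta^{-1/2}\rfloor$ we have $G\le C$, so it suffices to treat $\kappa\le1$. The level is at most $0.03$ by Lemma A.1.

Under $H_1(\theta)$, take $j$ from Lemma A.2. Summing over its scales gives $\sum_xx\mathbf 1\{V_j\ge x\}\ge(V_j\wedge u_j)/2-c_1\kappa$. Hence
$$\sum_xxP(V_j\ge x)\ge c_1\kappa.\tag{6}$$
By Lemma A.1, the expected number of positive trials is at least $3$. The trials are independent, so the power is at least $1-e^{-3}>0.95$.

It remains to count rows. The definitions give $u_0/\kappa=1$, $u_1/\kappa\le2e^{L_1}$ and $u_2/\kappa\le e^{2L_2}$. With $L_0=0$, family $j$ has at most $C(1+L_j)$ scales and $M_j\le Ce^{2L_j}$ forms. Each scale uses at most $Ct_j(0.01/M_j)/\kappa$ rows. Writing $\ell_j=L_j+\log m$ and using $L_1\le L_2$, we get
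$$\kappa n\le C\big(m+\sqrt m\,\ell_1^{3/2}+\ell_1^2+\ell_2^2\big)\le CmG .$$
Since $\kappa\asymp m^2\theta$, the bound follows. ∎

**Proof of the upper bound in Theorem 3.1.** Again assume $\kappa\le1$. Draw the same forms and process them one after another. A form of family $j$ and scale $x$ passes through stages $s=1,2,\dots$. Stage $s$ consists of $k_s=\lceil(s+1)/c_0\rceil$ trials with parameters $(j,x,1/(2k_s))$. The form is abandoned at the first stage with no positive trial.

Under $H_0$, stage $s$ is reached with probability at most $2^{1-s}$ and uses at most $Cs^2t_j(1/2)/x$ rows. The expected total number of rows is therefore at most
$$N=\frac C\kappa\sum_{j=0}^2(1+L_j)\,t_j(1/2)\le\frac{CG'}{m\theta}.$$
Stop after $\lceil20N\rceil$ rows, and reject if the procedure has not finished. Markov's inequality gives level $0.05$.

A form with $V_j\ge x$ is never abandoned with probability at least $1-\sum_{s\ge1}e^{-s-1}>c_0$. By (6) and independence, under $H_1(\theta)$ the untruncated procedure never finishes with probability at least $1-e^{-3}$. ∎

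### A.2 Lower bounds

Suppose that a prior gives $H_1(\theta)$ probability at least $1/4$. If a test with the required errors exists, the total variation distance between the resulting mixture and any null law of the observations is at least $0.95/4-0.05>1/6$. We bound this distance for each fixed seed.

Most of our alternatives are built from a sign vector $Y$ with mean zero. Put $X_k=Y_kU_k$, where the $U_k$ are independent uniform variables on $(0,1)$, independent of $Y$. Then $\mathbf X$ has a density and, with $Y'$ an independent copy of $Y$,
$$\tau_{kl}=\tfrac14E(Y_k-Y_k')(Y_l-Y_l')=\tfrac12EY_kY_l .$$
Adding all the $U_{ik}$ to the seed, we may regard the data as signs. The null law is then uniform.

We also need one fact about posterior means. Suppose that a sign $v$ has mean $\mu$, and we observe a sign $y$ with $E[y\mid v]=\alpha v$, where $|\alpha|<1$. The posterior mean $\mu^+=(\mu+\alpha y)/(1+\alpha\mu y)$ satisfies
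$$E(\mu^+)^2=\mu^2+\frac{\alpha^2(1-\mu^2)^2}{1-\alpha^2\mu^2}\le\mu^2+\alpha^2.\tag{7}$$

**Proof of Proposition 2.1.** Let $\rho=2\sqrt\theta$, and let the prior draw independent fair signs $v_k$. Row $i$ has its own fair sign $z_i$, given which the $Y_{ik}$ are independent with means $\sqrt\rho\,z_iv_k$. Then $\tau_{kl}^2=\theta$ for all pairs. With $q=m/d$ and primes denoting independent copies, (1) gives
$$1+\chi^2=E\prod_{i,k}(1+q\rho z_iz_i'v_kv_k')\le Ee^{q\rho\sqrt{nd}\,\xi\xi'}\le(1-4ndq^2\theta)^{-1/2}.$$
If $n<d/(8m^2\theta)$, then $\chi^2<1/2$. The total variation distance is then below the required $0.9$. ∎

**Lemma A.3.** *We have $n_{\rm MAR}\ge c/\sqrt\theta$ and $n_{\rm MAR}\ge c/(m\theta)$.*

*Proof.* For the first bound, let all entries of a row equal one fair sign with probability $2\sqrt\theta$, and be independent fair signs otherwise. Then $\tau_{kl}^2=\theta$, and even complete data are within total variation $2n\sqrt\theta$ of the null.

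For the second bound, let $\alpha=m^{-1/4}$ and $J=\lfloor1/(40m\theta)\rfloor$. We may assume $J\ge1$, since $n_{\rm MAR}\ge1$. The prior draws independent fair signs $v_{jk}$ for $j\le J$ and $k\le d$. Each row draws a uniform label $j\le J$ and a fair sign $z$. Given these, its entries are independent with means $\alpha zv_{jk}$. Thus
$$\tau_{kl}=\frac{\alpha^2}{2J}\sum_jv_{jk}v_{jl},\qquad E\tau_{kl}^2=\frac1{4mJ}\ge10\theta,\qquad E\tau_{kl}^4\le3(E\tau_{kl}^2)^2 .$$
By the Cauchy–Schwarz and Paley–Zygmund inequalities, $H_1(\theta)$ has prior probability at least $0.9^2/3>1/4$.

Let $\mathcal G_i$ be generated by the observations, labels and signs $z$ of the first $i$ rows. The MAR factors in the likelihood do not involve $v$. So the $v_{jk}$ are independent given $\mathcal G_i$; call their means $\mu_{jk}$. Given $\mathcal G_i$ and the next sign $z$, the next *complete* row has density $J^{-1}\sum_j\prod_k(1+\alpha z\mu_{jk}y_k)$ with respect to the uniform law. Its $\chi^2$-divergence from that law is
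$$\chi_i^2=\frac1{J^2}\sum_{j,j'}\Big[\prod_k(1+\alpha^2\mu_{jk}\mu_{j'k})-1\Big].$$
By the chain rule, data processing and convexity, the Kullback–Leibler divergence of the observed mixture from the null is at most $\sum_{i<n}E\chi_i^2$.

For $j\ne j'$, the product equals $E[\prod_k(1+\alpha^2v_{jk}v_{j'k})\mid\mathcal G_i]$, which has mean one.

For $j=j'$, call the product $Z_j$. It starts at one and changes only when a row has label $j$. Given the past, that label and $z$, the entries of the row are independent. The row multiplies $Z_j$ by $\prod_{k\in S}w_k(Y_k)$, where $w_k>0$ and $Ew_k\le1+\alpha^4$ by (7). For the normalized factors $\tilde w_k=w_k/Ew_k$, the MAR property gives
$$E\prod_{k\in S}\tilde w_k(Y_k)=\sum_sE\Big[g_s(Y_s)\prod_{k=1}^d\tilde w_k(Y_k)\Big]=1 .$$
The expected multiplier is therefore at most $(1+1/m)^m\le e$. It follows that $EZ_j\le(1+(e-1)/J)^n\le e^{2n/J}$ at all times up to $n$.

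The Kullback–Leibler divergence is thus at most $(n/J)(e^{2n/J}-1)$. For $n\le J/10$, Pinsker's inequality puts the total variation distance below $1/6$. ∎

The last two lemmas share the following notation. Fix the forms of an MCAR design. Let $N_k$ and $N_{kl}$ count the rows that contain $k$ and $\{k,l\}$, so that
$$\sum_kN_k\le nm,\qquad\sum_{k\ne l}N_{kl}\le nm^2,\qquad\sum_{l\ne k}N_{kl}^2\le mN_k^2.\tag{8}$$
Let $L$ denote $L_2$ in Lemma A.4 and $L_1$ in Lemma A.5. Let $\mathcal P$ be the set of powers of $1/2$ in $[e^{-L/2},e^{-L/4}]$. For large $L$ we have $|\mathcal P|\ge L/4$. The prior first draws $p$ uniformly from $\mathcal P$ and sets $\rho^2=8\theta/p$. In both cases $pd\ge e^{L/2}$ and $\rho^2\le8e^{-L/2}$. We put $\eta=10^{-4}$, and $o(1)$ refers to $L\to\infty$, uniformly in everything else.

**Lemma A.4.** *If $L=L_2$ exceeds an absolute constant, then $n_{\rm MCAR}>\eta L^2/(m^2\theta)$.*

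*Proof.* Suppose $n\le\eta L^2/(m^2\theta)$. Give each column an independent uniform type $t\in\{1,\dots,1/p\}$. Row $i$ has independent fair signs $z_{it}$. Given these, its entries are independent, and those of type $t$ have mean $\sqrt\rho\,z_{it}$. Pairs of equal type have $\tau_{kl}^2=2\theta/p$. By convexity, their proportion is at least $(pd-1)/(d-1)\ge p/2$. So $H_1(\theta)$ always holds.

Put $w_{kl}=\rho^2N_{kl}$. Call a pair *heavy* if $w_{kl}>L/16$, and *light* otherwise. Let $h(p)$ be the number of heavy unordered pairs. By (8), $W=\sum_{k\ne l}w_{kl}\le L^2/p$. Order the columns by decreasing $\sum_{l\ne k}w_{kl}$. Then
$$b_k:=\sum_{l<k,\ \{k,l\}\text{ light}}w_{kl}\le\frac Wk\wedge kL\le L^{3/2}p^{-1/2}.$$

Modify the model as follows. If a column has the same type as an earlier column with which it forms a heavy pair, replace its entries by independent fair signs. This changes the mixture by at most $ph(p)$ in total variation.

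We apply the chain rule over columns to the modified mixture. Condition on the observed entries and the types of the columns before $k$. If column $k$ has type $t$, its observed entries are independent with means $\mu_{it}$. These means are zero if type $t$ causes a replacement. Otherwise $\mu_{it}$ is $\sqrt\rho$ times the posterior mean of $z_{it}$. The conditional $\chi^2$-divergence of column $k$ from the null is
$$\chi_k^2=p^2\sum_{t,t'}\Big[\prod_{i:\,k\in S_i}(1+\mu_{it}\mu_{it'})-1\Big].$$
Given the earlier types, the $\mu_{it}$ are independent and centered. Terms with $t\ne t'$ therefore have mean zero.

By (7), $E\mu_{it}^2$ is at most $\rho^2$ times the number of earlier columns of type $t$ in $S_i$. Whether or not $t$ causes a replacement, the product with $t=t'$ thus has conditional mean at most $\exp(\sum_l w_{kl})$, where the sum runs over $l<k$ of type $t$ with $\{k,l\}$ light. Light pairs satisfy $e^{w_{kl}}-1\le p^{-1/4}w_{kl}$. Averaging over the types gives
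$$E\chi_k^2\le p\big(e^{p^{3/4}b_k}-1\big)\le2p^{7/4}b_k,$$
because $p^{3/4}b_k\le L^{3/2}e^{-L/16}\le1$. By convexity, the Kullback–Leibler divergence of the modified mixture is at most $\sum_kE\chi^2_k\le2L^2p^{3/4}=o(1)$.

A pair is heavy only if $p<128\theta N_{kl}/L$. Summing a geometric series for each pair and using (8),
$$\frac1{|\mathcal P|}\sum_{p\in\mathcal P}ph(p)\le\frac4L\cdot\frac{128\,\theta nm^2}{L}\le512\eta .$$
The total variation distance is at most $512\eta+o(1)<1/6$. ∎

**Lemma A.5.** *If $L=L_1$ exceeds an absolute constant and $m\le L^3$, then $n_{\rm MCAR}>\eta(L/m)^{3/2}/\theta$.*

*Proof.* Suppose $n\le\eta(L/m)^{3/2}/\theta$. Here $d\ge e^L$ and $d\theta\le e^{-L}$, so $\theta\le e^{-2L}$. Split the columns into sets $I$ and $I'$, with $|I|=\lfloor d/2\rfloor$. Make each $k\in I$ a *hub* independently with probability $p$. For each hub $k$ and each $l\in I'$, let $A_{kl}=A_{lk}=\pm\rho$ with independent fair signs. All other entries of $A$ are zero. The rows are centered Gaussian with covariance $\mathrm{Id}+A$, and the null law is standard Gaussian.

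Every principal submatrix indexed by a form satisfies $\|A_{S_i}\|_F\le m\rho=o(1)$, so the law of the observed entries is always defined. A $d\times d$ matrix of independent fair signs has expected operator norm at most $C\sqrt d$ [12]. Since $\rho^2d\le8e^{-L/2}$, the matrix $\mathrm{Id}+A$ is positive definite with probability $1-o(1)$. Also, with probability $1-o(1)$ there are at least $pd/3$ hubs. On these events, $\tau_{kl}=\frac2\pi\arcsin A_{kl}$ gives
$$\sum_{k<l}\tau_{kl}^2\ge\frac{pd}3\cdot\frac d2\cdot\frac{4\rho^2}{\pi^2}\ge\binom d2\theta .$$
So the prior produces a law in $H_1(\theta)$ with probability $1-o(1)$.

Put $y_k=\rho^2\sqrt m\,N_k$. Call $k\in I$ *heavy* if $y_k>\sqrt{L/8}$, and *light* otherwise. Let $h(p)$ count the heavy columns. Forbidding them to be hubs changes the mixture by at most $ph(p)$ in total variation.

Let $B,B'$ be symmetric matrices of Frobenius norm at most $1/2$. The null expectation of the product of the likelihood ratios of $N(0,\mathrm{Id}+B)$ and $N(0,\mathrm{Id}+B')$ is
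$$\det(\mathrm{Id}-BB')^{-1/2}\le\exp\big(\tfrac12\operatorname{tr}BB'+\|BB'\|_F^2\big).$$
Let $A,A'$ be independent draws from the modified prior. Using $\cosh u\le e^{u^2/2}$ and (8),
$$1+\chi^2\le e^{n(m\rho)^4}E\exp\Big(\sum_{k\in I,\,l\in I'}N_{kl}A_{kl}A'_{kl}\Big)\le e^{n(m\rho)^4}\prod_{k\text{ light}}\Big(1+p^2\big(e^{y_k^2/2}-1\big)\Big).$$
We have $n(m\rho)^4\le64L^{14}e^{-L}=o(1)$. For light $k$, $e^{y_k^2/2}-1\le\sqrt L\,p^{-1/4}y_k$, and $\sum_ky_k\le L^{3/2}/p$ by (8). The product is therefore at most $\exp(L^2p^{3/4})$, so $\chi^2=o(1)$.

A column is heavy only if $p<23\,\theta N_k\sqrt{m/L}$. As before,
$$\frac1{|\mathcal P|}\sum_{p\in\mathcal P}ph(p)\le\frac4L\cdot\frac{46\,\theta nm^{3/2}}{\sqrt L}\le184\eta .$$
The total variation distance is at most $184\eta+o(1)<1/6$. ∎

**Proof of the lower bounds in Theorems 2.2 and 3.1.** Lemma A.3 is the lower bound of Theorem 3.1. Since $n_{\rm MCAR}\ge n_{\rm MAR}$, it also supplies the terms $1/\sqrt\theta$ and $1/(m\theta)$ in Theorem 2.2. Lemmas A.4 and A.5 supply the other two terms. When the hypotheses of either lemma fail, its term is at most $C/(m\theta)$ and is already covered. ∎
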